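\documentclass[12pt]{amsart}

\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\ind{\mathbf{1}}
\newcommand\eps{\varepsilon}

\begin{document}

\title[Redundant optimality conditions in Poisson regression]
{Redundant optimality conditions in Poisson regression with interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Rasch Poisson counts model with $k$ binary rules and interaction
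order~$d$, the region of optimality of the corner design is cut out by one
polynomial inequality for each set of more than $d$ rules. Kahle, Oelbermann,
and Schwabe conjectured that for negative parameters only the sets up to some
size $c(d)$, independent of $k$, are needed. We prove this and show that the
smallest such size is
\[
c(d)=d+\sqrt{\tfrac{\ln 2}{2}\,d}-\bigl(\tfrac14+o(1)\bigr)\ln^2 d .
\]
We also correct the original inequalities for $d\ge2$ and show that $c(d)=d+1$
for $d\le3$. Thus triples of rules decide optimality in the pairwise
interaction model, which had been thought to be false. For every $d$, a single
inequality in the main effects decides whether the corner design is optimal
for all non-positive interactions at once.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Whether a design for a generalized linear model is optimal depends on the
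parameters that the experiment is meant to estimate. A design therefore comes
with a region of optimality in parameter space, and the Kiefer--Wolfowitz
theorem describes this region by one inequality per experimental setting. With
$k$ binary factors there are $2^k$ settings. To use such a description one
has to know which of its inequalities matter.

We study this question for the corner design in the Rasch Poisson counts model
of interaction order~$d$. The main theorem of Kahle, Oelbermann, and Schwabe
\cite[Theorem~3.3]{KOS} makes the exponentially many inequalities for this
design explicit. For $d=1$ and negative parameters, Gra{\ss}hoff, Holling, and
Schwabe \cite[Theorem~1]{GHS} proved that settings with two active factors
suffice. For general $d$, \cite[Conjecture~3.5]{KOS} predicts that a bounded
number $c(d)$ of active factors suffices. To our knowledge this has remained
open for every $d\ge2$. Our main result, Theorem~\ref{t:main}, proves the
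existence of $c(d)$ and so reduces the description to polynomially many
inequalities. It also determines $c(d)$ exactly for $d\le3$, and up to
$o(\ln^2d)$ for large~$d$. We find $c(2)=3$ where \cite{KOS} expected~$5$. The
difference is due to an error in the original inequalities, explained in
Remark~\ref{r:correction}. Theorem~\ref{t:uniform} gives a criterion in the
main effects alone. In Section~\ref{s:hier} we prove a coarser bound that holds
for all hierarchical models, and for the uncorrected inequalities too.

\subsection*{Notation}
A setting is identified with the set $C\subseteq[k]=\{1,\dots,k\}$ of its
active factors, which are called \emph{rules}. We abbreviate $C\cup\{i\}$ and
$C\setminus\{i\}$ to $C+i$ and $C-i$. Throughout,
\[
\kappa=\sqrt{(\ln2)/2}=0.5887\ldots,\qquad \rho=2^{1/(d+1)}-1 .
\]
Statements from \cite{FGRS,GHS,KOS} are quoted from the arXiv versions.

\section{The interaction model and its corner design}

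Fix $1\le d<k$, let $\Delta=\{A\subseteq[k]:|A|\le d\}$, and let $p=|\Delta|$.
The \emph{interaction model of order $d$} has the regression function
$f(C)=(\ind_{A\subseteq C})_{A\in\Delta}$ and parameters $\beta\in\RR^\Delta$.
The response at the setting $C$ is Poisson distributed with intensity
\[
\lambda(C)=\exp(f(C)^T\beta)=\prod_{A\subseteq C}\mu_A,
\qquad \mu_A=e^{\beta_A},
\]
where we put $\beta_A=0$ for $A\notin\Delta$. The $\beta_A$ with $|A|=1$ are
the \emph{main effects}, and those with $|A|\ge2$ are the \emph{interactions}.

\subsection{Optimality of the corner design}
A \emph{design} is a probability vector $w$ on the settings. It is
\emph{$D$-optimal} at $\beta$ if it maximizes the determinant of
\[
M(w,\beta)=\sum_{C\subseteq[k]}w_C\,\lambda(C)f(C)f(C)^T .
\]
The intercept only rescales this matrix, so we set $\beta_\emptyset=0$. The
Kiefer--Wolfowitz theorem \cite{KW} states that a design with invertible
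$M=M(w,\beta)$ is $D$-optimal if and only if
$\lambda(C)f(C)^TM^{-1}f(C)\le p$ for all~$C$.

\begin{defn}
The \emph{corner design} $w^*_{k,d}$ is the uniform distribution on~$\Delta$.
For $|C|>d$ let
\begin{equation}\label{eq:psi}
\psi(C)=\sum_{\substack{B\subseteq C\\|B|\le d}}
\binom{|C|-|B|-1}{d-|B|}^2\frac{\lambda(C)}{\lambda(B)},
\qquad\text{where}\quad
\frac{\lambda(C)}{\lambda(B)}
=\prod_{\substack{A\subseteq C\\A\not\subseteq B}}\mu_A .
\end{equation}
\end{defn}

The next statement is \cite[Theorem~3.3]{KOS} in corrected form, and the
argument is the one given there. See also \cite{YMM} for optimality
conditions in general two-level factorial experiments.

\begin{prop}\label{p:KW}
The corner design is $D$-optimal if and only if $\psi(C)\le1$ for all
$C\subseteq[k]$ with $|C|>d$.
\end{prop}

\begin{proof}
M\"obius inversion gives
\begin{equation}\label{eq:moebius}
f(C)=\sum_{B\in\Delta}a_{C,B}f(B),\qquad
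a_{C,B}=\sum_{A\in\Delta,\ B\subseteq A\subseteq C}(-1)^{|A\setminus B|}.
\end{equation}
The matrix $F$ with rows $f(B)^T$, $B\in\Delta$, is unitriangular, and the
corner design has $M=\frac1pF^T\operatorname{diag}(\lambda(B))F$. Hence
\[
\tfrac1p\,\lambda(C)f(C)^TM^{-1}f(C)
=\sum_{B\in\Delta}a_{C,B}^2\,\lambda(C)/\lambda(B).
\]
For $C\in\Delta$ this equals~$1$. For $|C|>d$ it equals $\psi(C)$, because
$\sum_{j\le t}(-1)^j\binom sj=(-1)^t\binom{s-1}{t}$.
\end{proof}

\begin{remark}\label{r:correction}
In \cite[(3.1)]{KOS} the product in \eqref{eq:psi} runs over $A\ne B$ instead
of $A\not\subseteq B$. This comes from using $\mu_B$ in place of $\lambda(B)$
in the diagonal matrix. The two versions agree for $d=1$, but not for
$d\ge2$. For instance, let $d=2$, $k=3$, $\mu_i=5/9$, and $\mu_{ij}=4/5$. These
values, taken from \cite[Example~3.4]{KOS}, satisfy the inequality printed
there. Yet the three terms of $\psi([3])$ with $|B|=2$ already sum to $16/15$,
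so the corner design is not optimal.
\end{remark}

\subsection{Synergy}
We call $\beta$ \emph{synergetic} if $\beta_A\le0$ for all~$A$. For $i\in C$
let
\[
u_i(C)=\frac{\lambda(C)}{\lambda(C-i)}=\prod_{i\in A\subseteq C}\mu_A .
\]
If $\beta$ is synergetic, then comparing factors shows that for
$i\in N\subseteq C$ and $X\subseteq C$,
\begin{equation}\label{eq:syn}
u_i(C)\le u_i(N)\le1,\qquad
\frac{\lambda(C)}{\lambda(C\setminus X)}\ge\prod_{l\in X}u_l(C).
\end{equation}
For $|N|=d+1$ all binomial coefficients in $\psi(N)$ are~$1$, and therefore
\begin{equation}\label{eq:prod}
1+\psi(N)=\sum_{X\subseteq N}\frac{\lambda(N)}{\lambda(N\setminus X)}
\ge\prod_{i\in N}\bigl(1+u_i(N)\bigr).
\end{equation}
If all interactions vanish, then $u_i(N)=\mu_i$ and \eqref{eq:prod} is an
equality.

\section{Redundant inequalities for the region of optimality}

\begin{defn}
Let $c(d)$ be the least integer $c\ge d+1$ with the following property, or
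$\infty$ if there is none. For every $k>d$ and every synergetic $\beta$, the
corner design $w^*_{k,d}$ is $D$-optimal if and only if $\psi(C)\le1$ for all
$C$ with $d<|C|\le c$.
\end{defn}

We state our results and discuss them before turning to the proofs in
Sections~\ref{s:critical}--\ref{s:lower}.

\begin{thm}\label{t:main}
The number $c(d)$ is finite for every~$d$. More precisely:
\begin{enumerate}
\item[(i)] $c(d)=d+1$ for $d\le3$.
\item[(ii)] $c(d)<d+\kappa\sqrt d+3$ for all $d$.
\item[(iii)] $c(d)=d+\kappa\sqrt d-\bigl(\frac14+o(1)\bigr)\ln^2d$ as
$d\to\infty$.
\end{enumerate}
\end{thm}

The case $d=1$ of (i) is the Poisson case of \cite[Theorem~1]{GHS}. On the
basis of the example in \cite{KOS}, it is stated in \cite{GHS} that this
reduction fails already for pairwise interactions. By (i) it does hold for
orders two and three. By (iii) it fails for all sufficiently large orders.

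\begin{example}
Let $d=2$ and let $\beta$ be synergetic. For any number of rules, the corner
design is $D$-optimal if and only if all triples $i<j<l$ satisfy
\begin{multline*}
\mu_i\mu_{ij}\mu_{il}+\mu_j\mu_{ij}\mu_{jl}+\mu_l\mu_{il}\mu_{jl}\\
+\mu_{ij}\mu_{il}\mu_{jl}
(\mu_i\mu_j+\mu_i\mu_l+\mu_j\mu_l+\mu_i\mu_j\mu_l)\le1 .
\end{multline*}
\end{example}

An experimenter may have a guess for the main effects but know only the signs
of the interactions. In that situation one inequality suffices, whatever the
order.

\begin{thm}\label{t:uniform}
Let $k>d\ge1$ and fix main effects with $1\ge\mu_1\ge\dots\ge\mu_k$. The
following are equivalent.
\begin{enumerate}
\item[(a)] $w^*_{k,d}$ is $D$-optimal when all interactions are zero.
\item[(b)] $w^*_{k,d}$ is $D$-optimal for all non-positive values of the
interactions.
\item[(c)] $(1+\mu_1)(1+\mu_2)\cdots(1+\mu_{d+1})\le2$.
\end{enumerate}
\end{thm}

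\begin{remark}
Freise, Gra{\ss}hoff, R\"ottger, and Schwabe
\cite[Theorems~5.2 and~5.4]{FGRS} consider continuous factors with main
effects $-1$ and zero interactions. For $d=2,3$ they show that the corner
design of $\{0,2\}^k$ is optimal on all of $[0,\infty)^k$. This implies (a) at
the point $\mu_1=\dots=\mu_k=e^{-2}$ for these two orders. By
Theorem~\ref{t:uniform}, (a) holds at that point exactly for $d\le4$.
\end{remark}

The sign condition in Theorem~\ref{t:main} cannot be dropped, as the plots in
\cite{KOS} already suggest.

\begin{example}
Let $d\ge2$ and $k\ge d+2$. Put $\beta_i=-t(k+d-1)$ and $\beta_{ij}=2t$, and
let all other parameters be zero. For $|C|=n$ and $|B|=b$ one finds
$\lambda(C)/\lambda(B)=e^{-t(n-b)(k+d-n-b)}$. As $t\to\infty$, we have
$\psi(C)\to0$ for $d<n<k$, while $\psi([k])\ge\binom kd>1$. So for large $t$
only the inequality of the largest set is violated.
\end{example}

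Our lower bound for $c(d)$ is asymptotic and leaves the following open.

\begin{question}
What is the smallest $d$ with $c(d)>d+1$?
\end{question}

\subsection{Critical sets}\label{s:critical}
For synergetic $\beta$, call a set $C$ \emph{critical} if $|C|\ge d+2$,
$\psi(C)>1$, and $\psi(C')\le1$ for all $C'\subsetneq C$ with $|C'|>d$. If the
inequalities up to size $c\ge d+1$ hold and some other one fails, then a
minimal failing set is critical and has more than $c$ elements. Conversely, if
$C$ is critical, then deleting all rules outside $C$ shows $c(d)\ge|C|$. Thus
$c(d)$ is the supremum of the sizes of critical sets, or $d+1$ if there are
none.

Each $\psi(C)$ is continuous and non-decreasing in every $\beta_A$. A critical
set therefore stays critical when all parameters are decreased slightly. In
particular, $c(d)$ does not change if one asks for strictly negative
parameters, as in \cite[Conjecture~3.5]{KOS}.

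Now fix a critical set $C$ of size $n=d+1+r$, so that $r\ge1$. Write
$u_i=u_i(C)$, label the rules so that $C=[n]$ and $u_1\ge\dots\ge u_n$, and put
\[
S=u_2+\dots+u_n .
\]
We read the terms of $\psi(C)$ as a probability distribution. For
$B\subseteq C$ let $J=J(B)=d+r-|B|$ and
\begin{equation}\label{eq:P}
\PP(B)=\binom Jr^2\frac{\lambda(C)}{\lambda(B)\,\psi(C)}
\quad\text{if }|B|\le d,\qquad \PP(B)=0\quad\text{otherwise}.
\end{equation}
Note that $J\ge r$ on the support of $\PP$. With $B$ drawn from $\PP$, set
\[
\bar J=\EE[J],\qquad
\sigma=\EE\Bigl[\sum_{i\in B}\bigl(1-u_i(B)\bigr)\Bigr]\ge0 .
\]
The subsets of $C$ of size $d+1$ bound $S$ from above, and those of size $n-1$
bound it from below.

\begin{lemma}\label{l:S}
We have $S\le(d+r)\rho$ and $d\rho<\ln2$.
\end{lemma}

\begin{proof}
The function
\[
h(z)=(z-1)(2^{1/z}-1)
=\ln2-\sum_{j\ge1}\Bigl(\frac{(\ln2)^j}{j!}
-\frac{(\ln2)^{j+1}}{(j+1)!}\Bigr)z^{-j}
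\]
is increasing for $z\ge1$, and $d\rho=h(d+1)<\ln2$. Since the $u_i$ are
ordered, it suffices to show that $S'=u_2+\dots+u_{d+1}$ is at most $d\rho$.
This is clear if $u_1\le\rho$. Otherwise $1+u_1=2^{1/z}$ with $1\le z<d+1$. By
concavity $\ln(1+u_i)\ge(u_i/u_1)\ln(1+u_1)$. So \eqref{eq:syn} and
\eqref{eq:prod} for $N=[d+1]$ give $1+S'/u_1\le z$, that is,
$S'\le h(z)\le d\rho$.
\end{proof}

\begin{lemma}\label{l:prob}
The following hold, the first for every $i\in C$:
\begin{gather}
u_i>r^2\,\EE\bigl[\ind_{i\notin B}/J^2\bigr],\qquad
S>r^2\,\EE[1/J]\ge r^2/\bar J,\label{eq:down}\\
\EE\Bigl[\sum_{i\in B}u_i(B)\Bigr]\ge\frac{(\bar J-r)^2}{\bar J},\qquad
2\bar J+\frac{r^2}{\bar J}+\sigma\le d+3r.\label{eq:up}
\end{gather}
\end{lemma}

\begin{proof}
The coefficient of $B\subseteq C-i$ in $\psi(C-i)$ is
$\binom{J-1}{r-1}^2=(r/J)^2\binom Jr^2$. Hence
\[
u_i\,\psi(C-i)=\psi(C)\,r^2\,\EE\bigl[\ind_{i\notin B}/J^2\bigr],
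\]
and the first inequality follows from $\psi(C-i)\le1<\psi(C)$. The set
$C\setminus B$ has $J+1$ elements, of which at least $J$ differ from~$1$.
Summation over $i\ge2$ and Jensen's inequality complete \eqref{eq:down}.

For $|B|\le d$ and $i\in C\setminus B$, definition \eqref{eq:P} gives
\begin{equation}\label{eq:switch}
\PP(B+i)\,u_i(B+i)=\PP(B)\bigl(1-r/J(B)\bigr)^2,
\end{equation}
where both sides vanish if $|B|=d$. We sum over all such pairs $(B,i)$ and
apply Jensen's inequality again:
\[
\EE\Bigl[\sum_{i\in B}u_i(B)\Bigr]=\EE\bigl[(J+1)(1-r/J)^2\bigr]
\ge\EE\Bigl[\frac{(J-r)^2}{J}\Bigr]\ge\frac{(\bar J-r)^2}{\bar J}.
\]
The left hand side equals $d+r-\bar J-\sigma$, which yields the last claim.
\end{proof}

The two lemmas give $r^2<S\bar J$ and $2\bar J\le d+3r$, and so every critical
set satisfies
\begin{equation}\label{eq:key}
2r^2<(d+r)(d+3r)\rho .
\end{equation}

For $r=1$ we need a finer decomposition. For $i\ge2$ and
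$\emptyset\ne X\subseteq C-i$ let
$z_i(X)=\lambda(C)/\lambda(C\setminus(X+i))$. Sharing the term of $B$ in
$\psi(C)$ equally among the rules $i\ge2$ outside $B$, we obtain for $r=1$
\begin{equation}\label{eq:r1}
\psi(C)=\sum_{i\ge2}\sum_X\omega(X)z_i(X),\qquad
\sum_Xz_i(X)=u_i\,\psi(C-i)\le u_i .
\end{equation}
Here $\omega(X)=|X|$ if $1\in X$, and
$\omega(X)=|X|^2/(|X|+1)\le|X|-\frac12$ otherwise.

\subsection{Proofs of Theorem~\ref{t:main}(i),(ii) and
Theorem~\ref{t:uniform}}
The quantity $(d+1)\rho$ decreases with~$d$. For $d=1,2,3$ it is less than
$0.83$, $0.78$, $0.76$, respectively.

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Suppose that $d\le3$ and that $C$ is critical. If $r\ge3$, then \eqref{eq:key}
implies $18<(d+3)(d+9)\rho$, but the right hand side is less than~$17$. If
$r=2$, then \eqref{eq:up} gives $2\bar J+4/\bar J\le d+6$, which for $d\le3$
forces $\bar J\le(d+5)/2$. This leads to the contradiction
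\[
4<S\bar J\le\tfrac12(d+2)(d+5)\rho<3.8 .
\]

Let $r=1$ and fix $i\ge2$. Denote by $\alpha_1$ and $\alpha_2$ the sums of
$z_i(X)$ over $|X|=1$ and over $|X|\ge2$. By \eqref{eq:syn} and $u_1\ge u_i$,
\[
\alpha_1\ge u_i\sum_{l\ne i}u_l\ge u_iS .
\]
The function $z_i$ is non-increasing with respect to inclusion. We use this
twice. First, comparing $X$ with $X-1$ when $1\in X$ and $|X|\ge2$ shows that
$\sum_{X\not\ni1}z_i(X)\ge\alpha_2/2$. Second, the average of $z_i$ over the
sets of a given size is non-increasing in that size. Chebyshev's sum
inequality therefore gives $\sum_{|X|\ge2}|X|z_i(X)\le K_0\alpha_2$, where
$K_0$ is the mean size of the subsets of a $(d+1)$-set that have at least two
elements. For $d=1,2,3$ we have $K_0=2,\frac94,\frac{28}{11}$, so that
$K=K_0-\frac14$ equals $\frac74,2,\frac{101}{44}$. Since
$\alpha_1+\alpha_2\le u_i$,
\[
\sum_X\omega(X)z_i(X)\le\alpha_1+K\alpha_2
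\le Ku_i-(K-1)\alpha_1\le u_i\bigl(K-(K-1)S\bigr).
\]
Summing over $i\ge2$ in \eqref{eq:r1} gives
\[
\psi(C)\le KS-(K-1)S^2=1-(1-S)\bigl(1-(K-1)S\bigr).
\]
By Lemma~\ref{l:S}, $S\le(d+1)\rho$. In all three cases $S<1$ and $(K-1)S<1$,
the closest being $\frac{57}{44}\cdot0.76<0.99$. Thus $\psi(C)<1$, and $C$ is
not critical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
By (i) we may assume $d\ge4$. From \eqref{eq:key} and $d\rho<\ln2$ we get
$2r^2d<(d+2r)^2\ln2$, that is, $r\sqrt d<\kappa(d+2r)$. Hence
\[
r<\frac{\kappa d}{\sqrt d-2\kappa}
=\kappa\sqrt d+\frac{\ln2}{1-2\kappa/\sqrt d}<\kappa\sqrt d+2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uniform}]
Monotonicity of $\psi$ in the parameters makes (a) and (b) equivalent. Let all
interactions vanish. By \eqref{eq:prod}, (c) says that $\psi(N)\le1$ whenever
$|N|=d+1$. It remains to exclude critical sets, and by Theorem~\ref{t:main}(i)
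we may assume $d\ge4$. In a critical set, $u_i(B)=u_i=\mu_i$, and any $d+1$ of
the numbers $1+u_i$ have product at most~$2$.

Suppose $r\ge2$. Since $\sum_{i\in B}u_i\le1$ for $|B|\le d$, \eqref{eq:up}
gives $(\bar J-r)^2\le\bar J$ and hence $\bar J\le2r$. Then $r^2<S\bar J$
implies $1<2(1+d/r)\rho\le(d+2)\rho<\frac65\cdot0.76$, which is false.

Suppose $r=1$ and write $s=d+1$. The inequality of arithmetic and geometric
means for the numbers $1/(1+u_l)$ gives
\[
\sum_X|X|z_i(X)=u_i\prod_{l\ne i}(1+u_l)\sum_{l\ne i}\frac{u_l}{1+u_l}
\le2s\,(1-2^{-1/s})\,u_i .
\]
By \eqref{eq:r1} and Lemma~\ref{l:S},
\[
\psi(C)\le2s^2(2^{1/s}-1)(1-2^{-1/s})
=8s^2\sinh^2\Bigl(\frac{\ln2}{2s}\Bigr).
\]
The right hand side decreases with $s$ and equals $1$ at $s=1$. This
contradicts $\psi(C)>1$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{t:main}(iii)}
\label{s:upper}
Lemma~\ref{l:S} ignores the gap between $u_i(C)$ and $u_i(N)$. We show that a
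nearly extremal critical set needs interactions of order at least about
$\log_2d$, and that these force a gap large enough to account for the third
term.

Put $\eps=d^{-1/2}\ln^2d$ and $\gamma_A=-\beta_A\ge0$. In this subsection $A$
ranges over subsets of~$C$. It suffices to consider a sequence of critical sets
with $d\to\infty$ and $r\ge\kappa\sqrt d-\ln^2d$. By (ii), then,
$r=\kappa\sqrt d\,(1+O(\eps))$. All estimates below are uniform in the rule~$i$.
Lemmas~\ref{l:S} and~\ref{l:prob} give
\[
\EE[1/J]<\frac S{r^2}\le\frac2d\bigl(1+O(\eps)\bigr),\qquad
2\bar J+\sigma\le d\bigl(1+O(\eps)\bigr).
\]
As $\bar J\ge1/\EE[1/J]$, it follows that $\sigma=O(\eps d)$. Moreover, the
bounded random variable $Z=2J/d$ satisfies
\[
\EE[(Z-1)^2/Z]=\EE[Z]+\EE[1/Z]-2=O(\eps).
\]
Thus the event $\Omega=\{|Z-1|\le\eps^{1/3}\}$ has probability $1-o(1)$.

\begin{lemma}\label{l:G}
There is a set $G\subseteq C$ with $|G|=(1+o(1))d$ such that
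\begin{equation}\label{eq:G}
(1-o(1))\frac{\ln2}d\le u_i\le\frac{\ln d}d\quad\text{for } i\in G,
\end{equation}
and such that $\Gamma=\sum_{A\cap G\ne\emptyset}\gamma_A$ is at most
$(1+o(1))\,d\ln2$.
\end{lemma}

\begin{proof}
Let $\pi_i$ be the probability that $\Omega$ occurs and $i\notin B$. By
\eqref{eq:switch} and $u_i(B+i)\le1$, we have $\PP(i\in B)\ge(1-o(1))\pi_i$,
and so $\pi_i\le\frac12+o(1)$. On the other hand,
\[
\sum_{i\in C}\pi_i=\EE[(J+1)\ind_\Omega]=\bigl(\tfrac12+o(1)\bigr)n .
\]
Therefore all but $o(d)$ rules have $\pi_i\ge\frac12-o(1)$. For these,
\eqref{eq:down} gives $u_i\ge(1-o(1))\,2r^2/d^2$, which is the lower bound in
\eqref{eq:G}. Since $u_1+S=O(1)$, only $O(d/\ln d)$ rules violate the upper
bound. Let $G$ consist of the remaining rules.

Because $\psi(C)>1$, \eqref{eq:P} implies
$\ln(\lambda(B)/\lambda(C))\le2r\ln n-\ln\PP(B)$. The entropy of $\PP$ is at
most $n\ln2$, so taking expectations gives
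\begin{equation}\label{eq:entropy}
\sum_A\gamma_A\,\PP(A\not\subseteq B)\le2r\ln n+n\ln2=(1+o(1))\,d\ln2 .
\end{equation}
For $i\in B\cap G$, the number $y=-\ln u_i(B)$ lies between $0$ and
$-\ln u_i=O(\ln d)$. From $y\le(1+y)(1-e^{-y})$ we get
\[
\sum_{A\cap G\ne\emptyset}\gamma_A\,\PP(A\subseteq B)
\le\EE\Bigl[\sum_{i\in B\cap G}-\ln u_i(B)\Bigr]=O(\sigma\ln d)=o(d).
\]
Adding this to \eqref{eq:entropy} bounds $\Gamma$.
\end{proof}

Now choose $N\subseteq C$ with $|N|=d+1$ uniformly at random. For $i\in N$ we
have $u_i(N)=u_ie^{Y_i}$, where $Y_i\ge0$ is the sum of the $\gamma_A$ with
$i\in A\not\subseteq N$. Let $y_i$ be the expectation of $Y_i$ given $i\in N$.
Under this condition, a set $A\ni i$ of size $a$ lies in $N$ with probability
at most $(d/(n-1))^{a-1}\le e^{-(a-1)r/n}$. With $\ell=\log_2d$ and
$\zeta=1-\ell r/n=1-o(1)$,
\[
1-e^{-(a-1)r/n}\ge\frac{\zeta r}n\bigl(\min(a,2\ell)-1\bigr)
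\ge\frac{\zeta r}n\Bigl(2\ell-1-\frac{\ell^2}a\Bigr).
\]
For $i\in G$ we have $\sum_{A\ni i}\gamma_A=-\ln u_i=(1+o(1))\ln d$. Also
$\sum_{i\in G}\sum_{A\ni i}\gamma_A/|A|\le\Gamma$. Lemma~\ref{l:G} thus gives
\begin{equation}\label{eq:gap}
\sum_{i\in G}y_i\ge\frac{\zeta r}n
\Bigl((2+o(1))\,\ell d\ln d-\ell^2\Gamma\Bigr)
\ge(1-o(1))\frac{r\ln^2d}{\ln2}.
\end{equation}

By \eqref{eq:prod}, $\sum_{i\in N}\ln(1+u_ie^{Y_i})\le\ln2$ for every~$N$. We
bound the convex function $y\mapsto\ln(1+u_ie^y)$ by its tangent at $0$ and
average over~$N$:
\[
\sum_{i\in C}\ln(1+u_i)+\sum_{i\in C}\frac{u_iy_i}{1+u_i}
\le\frac{n\ln2}{d+1}=\ln2+O(d^{-1/2}).
\]
For large $d$ we have $u_1+S\le2$. The first sum is then at least
\[
(u_1+S)\Bigl(1-\frac{u_1}2\Bigr)\ge S>\frac{2r^2}{d+3r}
=\frac{2r^2}d-O(d^{-1/2}).
\]
By \eqref{eq:G} and \eqref{eq:gap}, the second sum is at least
$(1-o(1))\,r\ln^2d/d$, which absorbs the errors $O(d^{-1/2})$. Consequently
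\[
\kappa^2d-r^2\ge\bigl(\tfrac12-o(1)\bigr)r\ln^2d .
\]
Division by $\kappa\sqrt d+r=(2+o(1))r$ yields
$r\le\kappa\sqrt d-(\frac14-o(1))\ln^2d$.\qed

\subsection{Proof of the lower bound in Theorem~\ref{t:main}(iii)}
\label{s:lower}
The preceding proof suggests using symmetric interactions of order close to
$\log_2d$. Fix $0<\eta<1/10$, let $d$ be large, keep $\eps=d^{-1/2}\ln^2d$, and
put
\begin{gather*}
\ell_0=\lfloor(1-\eta)\log_2d\rfloor,\qquad
\ell_1=\lfloor(1+\eta)\log_2d\rfloor,\qquad
L=\ln\frac d{\ln2}+\frac2{\sqrt d},\\
m^*=\bigl\lfloor\kappa\sqrt d-(\tfrac14+\eta)\ln^2d\bigr\rfloor,\qquad
k=d+m^*+1 .
\end{gather*}
For $\theta\in[0,1]$ define synergetic parameters by
\[
\beta_A=\begin{cases}
-(1-\theta)L\big/\binom d{\ell_0}&\text{if }|A|=\ell_0+1,\\[2pt]
-\theta L\big/\binom d{\ell_1}&\text{if }|A|=\ell_1+1,\\[2pt]
0&\text{otherwise.}
\end{cases}
\]
We show that $[k]$ is critical for a suitable~$\theta$. As $\eta$ is arbitrary,
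this proves the lower bound. Below, $n=d+m$ with $1\le m\le m^*$, and all
estimates are uniform in $\theta$ and~$m$.

Write $\varphi(b)=-\ln\lambda(B)$ for $|B|=b$. The increments
\[
\delta(b)=\varphi(b+1)-\varphi(b)
=(1-\theta)L\frac{\binom b{\ell_0}}{\binom d{\ell_0}}
+\theta L\frac{\binom b{\ell_1}}{\binom d{\ell_1}}
\]
are non-negative and non-decreasing, with $\delta(d)=L$. For $b\le d$, the ratio
$\binom b\ell/\binom d\ell$ is the probability that a random $\ell$-subset of
$[d]$ lies in~$[b]$. This gives
\begin{equation}\label{eq:delta}
L\Bigl(1-\frac{\ell_1(d-b)}d\Bigr)\le\delta(b)
\le L\Bigl(\frac bd\Bigr)^{\ell_0}\qquad(0\le b\le d).
\end{equation}
In particular $\varphi(b)=o(d)$ for $b\le0.995\,d$. From $m\le\kappa\sqrt d$
and $\ln2=2\kappa^2$ we also get
\begin{equation}\label{eq:deltatop}
\delta(n)\le L\Bigl(1+\frac m{d-\ell_1}\Bigr)^{\ell_1}
\le L+(1+\eta+o(1))\frac\eps{2\kappa}.
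\end{equation}
On sets of size $n$ the value of $\psi$ is
\[
\psi_n=\sum_{b=0}^dT_n(b),\qquad
T_n(b)=\binom nb\binom{n-b-1}{m-1}^2e^{\varphi(b)-\varphi(n)},
\]
and the same formula defines $\psi_k$. The squared binomial coefficient is at
most $n^{2m}=e^{o(d)}$. Let $b^*=d/2+3\sqrt d\,\ln d$, and let $R_n$ be the sum
of the $T_n(b)$ with $b^*<b\le d$.

\begin{lemma}\label{l:tail}
Suppose that $T_n(b)\le1$ for all $b\le0.6\,d$. Then, for large $d$,
\[
R_n\le\begin{cases}
1-d^{-1/2}&\text{if }m=1,\\
0.97&\text{if }m\ge2,\\
O(d^{-1}\ln^2d)&\text{if }m\ge d^{1/4}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $j=n-b\ge m$ and put
\[
j_1=\lfloor d/\ell_1\rfloor,\qquad
\tau=\frac{L\ell_1}{2d}=O(d^{-1}\ln^2d),\qquad x=e^{-1/\sqrt d}\ln2 .
\]
Since $n\le d+\sqrt d$, we have $ne^{-L}\le x$. Summing the lower bound in
\eqref{eq:delta}, and using $\delta\ge L$ above $d$, gives
\begin{equation}\label{eq:drop}
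\varphi(n)-\varphi(n-j)\ge Lj-\tau j^2 .
\end{equation}
We split $R_n$ into four ranges.

\emph{Range $j\le j_1$.} By \eqref{eq:drop},
$T_n(b)\le\binom{j-1}{m-1}^2x^je^{\tau j^2}/j!$. Here $\tau j\le L/2$, and
$\tau j>1$ implies $\ln j\ge(1-o(1))L$. So $\tau j\le1+\frac23\ln j$ throughout
the range, and $e^{\tau j^2}-1\le\tau j^2e^jj^{2j/3}$. The series
$\sum_j4^jj^2e^jj^{2j/3}/j!$ converges. Hence the range contributes at most
$H_m+O(\tau)$, where
\[
H_m=\sum_{j\ge m}\binom{j-1}{m-1}^2\frac{x^j}{j!}.
\]

\emph{Range $j_1<j\le d/100$.} By monotonicity of $\varphi$ and
\eqref{eq:drop} at $j_1$, we have
$\varphi(n)-\varphi(b)\ge Lj_1/2\ge0.3\,d$. Since $\binom nj\le e^{0.06d}$,
these terms are exponentially small in~$d$.

\emph{Range $j>d/100$, $b>0.6\,d$.} Here $\varphi(b)=o(d)$. The hypothesis at
$b_0=\lfloor n/2\rfloor$ gives $e^{\varphi(n)}\ge\binom n{b_0}$. Thus
$T_n(b)\le e^{o(d)}\binom nb/\binom n{b_0}$, which is exponentially small too.

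\emph{Range $b^*<b\le0.6\,d$.} For $d/2+2\sqrt d\le b\le0.6\,d$,
\eqref{eq:delta} gives $\delta(b)\le L\cdot0.6^{\ell_0}\le d^{-1/2}$, so
\[
\frac{T_n(b+1)}{T_n(b)}\le\frac{n-b}{b+1}\,e^{\delta(b)}
\le\Bigl(1-\frac2{\sqrt d}\Bigr)e^{1/\sqrt d}\le e^{-1/\sqrt d}.
\]
Starting from the hypothesis at $\lceil d/2+2\sqrt d\,\rceil$, we find
$T_n(b)=O(d^{-3})$ in this range.

Altogether $R_n\le H_m+O(\tau)$. For $m=1$ the claim follows from
\[
H_1=e^x-1=1-(2\ln2)\,d^{-1/2}+O(d^{-1}).
\]
In general, with $j=m+t$,
\[
\binom{j-1}{m-1}^2\frac1{j!}
=\binom{m+t-1}t\frac1{j\,(m-1)!\,t!}\le\frac{m^t}{m!\,t!}.
\]
Hence $H_m\le(xe^x)^m/m!\le(2\ln2)^m/m!$. This is less than $0.962$ for
$m\ge2$, and it is $o(1/d)$ for $m\ge d^{1/4}$.
\end{proof}

\begin{lemma}\label{l:grow}
For large $d$, if $\psi_n=1$, then $\psi_{n+1}>1$.
\end{lemma}

\begin{proof}
For $b\le b^*$ and $j=n-b$ we have $j^2/(j+1)\ge j-1\ge d-b^*$, and therefore
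\[
\frac{T_{n+1}(b)}{T_n(b)}
=\frac{n+1}{j+1}\cdot\frac{j^2}{m^2}\,e^{-\delta(n)}
\ge\frac{d(d-b^*)}{m^2}\,e^{-\delta(n)}.
\]
The definitions of $L$, $b^*$, and $m^*$ give
\[
d(d-b^*)e^{-L}=\kappa^2d\,e^{-o(\eps)},\qquad
\kappa^2d\ge(m^*)^2\exp\Bigl((1+4\eta)\frac\eps{2\kappa}\Bigr).
\]
Together with \eqref{eq:deltatop}, this bounds the ratio from below by
$(m^*/m)^2e^{\eta\eps}$. If $\psi_n=1$, it follows that
\[
\psi_{n+1}\ge(1-R_n)\,(m^*/m)^2e^{\eta\eps},
\]
and Lemma~\ref{l:tail} applies. For $m=1$ and for $2\le m<d^{1/4}$, the right
hand side is at least a constant multiple of $\sqrt d$. For $m\ge d^{1/4}$ it
exceeds $1$ because $R_n=o(\eps)$.
\end{proof}

It remains to choose~$\theta$. For $\theta=0$,
\[
\varphi(n)\ge\varphi(d+1)=\frac{L(d+1)}{\ell_0+1}
=(1+o(1))\frac{d\ln2}{1-\eta}.
\]
So for $b\le0.6\,d$ the terms $T_n(b)\le2^ne^{o(d)-\varphi(n)}$ are
exponentially small, and Lemma~\ref{l:tail} gives $\psi_n<1$ for all $d<n<k$.
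For $\theta=1$ we have $\varphi(d+1)=(1+o(1))\,d\ln2/(1+\eta)$, and so
\[
\psi_{d+1}\ge(2^{d+1}-1)e^{-\varphi(d+1)}>1 .
\]
By continuity some $\theta$ satisfies $\max_{d<n<k}\psi_n=1$. By
Lemma~\ref{l:grow} this maximum can only be attained at $n=k-1$, and then
$\psi_k>1$. Thus $[k]$ is critical. This completes the proof of
Theorem~\ref{t:main}.\qed

\section{A bound for hierarchical models}\label{s:hier}

As suggested in \cite[Remark~2.4]{KOS}, the parameters may be indexed by any
simplicial complex $\Delta$ on~$[k]$. We assume that all singletons are faces
and that no face has more than $d$ elements. The proof of
Proposition~\ref{p:KW} shows that the uniform design on $\Delta$ is $D$-optimal
if and only if every non-face $C$ satisfies
\[
\psi_\Delta(C)=\sum_{B\in\Delta}a_{C,B}^2\,\frac{\lambda(C)}{\lambda(B)}\le1,
\]
with $a_{C,B}$ as in \eqref{eq:moebius}. These coefficients are no longer
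binomial, so Lemma~\ref{l:prob} is not available. A packing argument still
gives a bound that is linear in~$d$.

\begin{prop}\label{p:hier}
Let $\beta$ be synergetic. If $\psi_\Delta(N)\le1$ for all minimal non-faces
$N$, then $\psi_\Delta(C)\le1$ whenever $|C|\ge18d$. In particular, the
inequalities with $|C|<18d$ characterize optimality.
\end{prop}

\begin{proof}
A minimal non-face $N$ has $2\le|N|\le d+1$, and $a_{N,B}=\pm1$ for all
$B\subsetneq N$. Since $\lambda(B)\le1$, its inequality gives
$\lambda(N)\le(2^{|N|}-1)^{-1}\le3^{-|N|/2}$.

Let $|C|=td$ with $t\ge18$, and let $B\subseteq C$ be a face. Remove minimal
non-faces from $C\setminus B$, one after another, until a face is left. The
removed sets are disjoint and cover at least $(t-2)d$ rules. For disjoint
sets, $\lambda(X\cup X')\le\lambda(X)\lambda(X')$. Hence
$\lambda(C)/\lambda(B)\le3^{-(t-2)d/2}$.

The set $C$ contains at most $(et)^d$ faces. The sum $\sum_Ba_{C,B}^2$ is at
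most the number of triples $(B,A,A')$ of such faces with
$B\subseteq A\cap A'$, and so at most $2^d(et)^{2d}$. Therefore
$\psi_\Delta(C)\le(6e^2t^2\,3^{-t/2})^d$. The base decreases for $t\ge18$, and
it is less than $1$ at $t=18$.
\end{proof}

\begin{remark}
The proof is unchanged if each denominator $\lambda(B)$ is replaced by
$\mu_B$, because $\lambda(B)\le\mu_B\le1$. So the existence statement in
\cite[Conjecture~3.5]{KOS} also holds for the inequalities exactly as printed
there. We have not determined the best constant for that system, since it does
not describe the region of optimality when $d\ge2$.
\end{remark}

By Theorem~\ref{t:main}(iii), the minimal non-faces do not decide optimality
for all synergetic parameters. By Theorem~\ref{t:uniform} they do so in the
interaction model of any order, provided the interactions are zero.

\begin{question}
If all interactions are zero, do the inequalities of the minimal non-faces
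characterize optimality for every simplicial complex?
\end{question}

\end{document}
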